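\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xin}{x_{\rm in}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\title{A Near-Optimal Derivative Free Method with Momentum\\ for Discontinuous Problems with Hidden Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an arbitrary measurable function $f:\R^d\to\R\cup\{+\infty\}$ from comparisons of its values. The function may be non-convex and discontinuous, and an evaluation may fail without any indication of the reason. Direct search is designed for such problems, but its guarantees for them are asymptotic. We propose a momentum method, {\tt SMLS}, that reaches a quantitative form of the classical stationarity condition of direct search with $O(d\Delta/(\delta\eps\theta^2))$ comparisons, up to a polylogarithmic term added to $d$. Here $\Delta$ is the initial gap, and $\delta$, $\eps$ and $\theta$ are the radius, slope and aperture of the descent cones that are ruled out. For Lipschitz functions this is the best rate known for zeroth-order methods with exact values. Our second result is a lower bound: in high dimension the rate is optimal up to a factor $\ln(1/\theta)$ among all randomized methods, even with exact values. We also give rates for convex and strongly convex problems with hidden constraints.
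\end{abstract}

\section{Introduction}

This paper is about the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x),
\end{equation}
where $f:\R^d\to\R\cup\{+\infty\}$ is Borel measurable and bounded below. We assume no convexity, smoothness or continuity. The value $+\infty$ models a \emph{hidden constraint}: a simulation fails, and we do not learn how far the point is from being feasible. Our method accesses $f$ only by asking whether $f(y)\le f(x)$.

\noindent\textbf{DFO.} In derivative-free optimization (DFO), methods based on comparisons go back at least to \citet{hj}. Their complexity on smooth functions is well understood \citep{vicente,stp}, including acceleration in the convex case \citep{lobanov}. For $G$-Lipschitz functions the standard target is a $(\delta,\eps)$-Goldstein stationary point \citep{zhang20}. \citet{ks} find one with $O(dG^2\Delta/(\delta\eps^3))$ function values, using finite differences. \citet{gj} add Lipschitz constraints whose values and subgradients can be computed. Much less is known for direct search; see the survey of \citet{survey}. For example, the recent Goldstein bound of \citet{prs} contains the factor $\eps^{1-d}$.

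\noindent\textbf{Discontinuities and Hidden Constraints.} \citet{mads} proved that mesh adaptive direct search produces limit points at which no hypertangent direction of the feasible set is a descent direction. \citet{vc} treated discontinuous functions by means of the generalized derivative of \citet{rock}; see also \citet{abb}. These results rely on search directions that become dense in the sphere, and they give no rates.

One can instead truncate $f$ and smooth it \citep{enw}. But a jump of size $\Delta$, smoothed over a ball of radius $\delta$, has slope of order $\sqrt d\Delta/\delta$. With this value of $G$ the Lipschitz bound above becomes $d^2(\Delta/(\delta\eps))^3$. This route also needs function values, and it certifies stationarity only of the smoothed function. To our knowledge, the complexity of \eqref{eq:problem} has not been determined before.

\noindent\textbf{Momentum.} Our starting point is {\tt SMTP} of \citet{smtp}. It adds the heavy ball of \citet{polyak} to the stochastic three points method {\tt STP} \citep{stp} by accumulating random directions, with signs chosen by comparisons. It was analyzed for smooth functions and tested on control tasks with contacts and early termination, where the return of an episode need not be continuous. Its guarantees are those of {\tt STP}. Indeed, the proof of its key lemma shows that with a constant stepsize $\gamma$ and momentum parameter $\beta$, its trial points are those of {\tt STP} with stepsize $\gamma/(1-\beta)$.

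We keep the momentum of signed random directions and use it to increase the \emph{probability that a trial point succeeds}. This probability is a smooth function of the sampling center, whatever $f$ is. Several ingredients of this approach are known. The view of momentum as online gradient ascent is due to \citet{cmo}, and we use the tracking bound of \citet{zink}. Control by success rates goes back to \citet{rech}. The cross-entropy method and information-geometric optimization move a Gaussian towards a sublevel set \citep{rub,igo}. Nested sampling moves a threshold to the worst of several samples \citep{skilling}. What we add is a way to combine these so that Gaussian isoperimetry takes the place of Lipschitz continuity.

\noindent\textbf{Contributions.} Table~\ref{tab} lists the bounds.
\begin{itemize}
\item \textbf{A complexity bound without continuity.} {\tt SMLS} (Algorithm~\ref{alg}) finds a $(\delta,\eps,\theta)$-stationary point of any $f$ with $O((d+\mathrm{polylog})\Delta/(\delta\eps\theta^2))$ comparisons. It stores $O(d)$ numbers, and its incumbents are feasible with non-increasing values. This notion of stationarity implies Goldstein stationarity for Lipschitz functions, and in the limit it gives the conditions of \citet{mads} and \citet{vc}.
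\item \textbf{A matching lower bound.} In high dimension, every randomized method needs $\Omega(d\Delta/(\delta\eps\theta^2\ln(1/\theta)))$ evaluations to find such a point. This holds for a linear objective with a hidden constraint and exact values.
\item \textbf{Convex problems.} The same key lemma gives the usual nonsmooth convex and strongly convex rates in the presence of hidden constraints, with no multiplicative logarithms.
\end{itemize}

\begin{algorithm}[t]
\caption{{\tt SMLS}: Stochastic Momentum Level Search (one epoch)}\label{alg}
\begin{algorithmic}[1]
\Require incumbent $x$, anchor $a$, sampling scale $\sigma$, stepsizes $\gamma,\eta$, poll size $n$, length $T$
\State Set $x^0=x$, $a^0=z^0=a$, $m^0=0$. Variables that are not assigned below keep their values.
\For{$k=0,\dots,T-1$}
\State Sample $\omega_k\in\{0,1\}$ with $\PP(\omega_k=1)=1/n$
\If{$\omega_k=0$} \Comment{momentum step}
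\State Sample $s^k\sim N(0,I)$. Let $\chi_k=1$ if $f(z^k+\sigma s^k)\le f(x^k)$, and $\chi_k=-1$ otherwise
\State Set $z^{k+1}=z^k+\gamma m^k$ and $m^{k+1}=\Pi(m^k+\eta\chi_ks^k)$
\Else \Comment{poll}
\State Sample $n$ points from $N(z^k,\sigma^2I)$. Let $S_k$ be the number with $f\le f(x^k)$
\State If $S_k\ge 3n/4$, let $x^{k+1}$ be the \emph{worst} of these $S_k$ points and set $a^{k+1}=z^k$ \Comment{accept}
\State If $S_k<n/2$, set $z^{k+1}=a^k$ \Comment{retreat}
\EndIf
\EndFor
\State \Return $(x^T,a^T)$
\end{algorithmic}
\end{algorithm}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c}
\toprule
Assumptions on $f$ & Goal & Complexity & Theorem\\
\midrule
None & $(\delta,\eps,\theta)$-stationary point & $O\big(D\Delta/(\delta\eps\theta^2)\big)$ & \ref{thm:noncvx}\\
Convex, $R_0<\infty$ & $f(x)-f^*\le\eps$ & $O\big(DG_0^2R_0^2/\eps^2\big)$ & \ref{thm:cvx}\\
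$\mu$-strongly convex & $f(x)-f^*\le\eps$ & $O\big(DG_0^2/(\mu\eps)\big)$ & \ref{thm:scvx}\\
\midrule
None (any method) & $(\delta,\eps,\theta)$-stationary point & $\Omega\big(d\Delta/(\delta\eps\theta^2\ln(1/\theta))\big)$ & \ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{All rows are under Assumption~\ref{as:start}. The upper bounds count expected comparisons for success with probability $3/4$. Here $G_0=\Delta/r_0$ and $D=d+\ell^4$, where $\ell$ is logarithmic in the problem parameters. The lower bound counts exact values and holds in high dimension.}\label{tab}
\end{table}

\section{Notation and Definitions}

The norm $\|\cdot\|$ is Euclidean, $B(x,r)$ is a closed ball, and $\Pi$ is the projection onto $B(0,1)$. We write $f^*=\inf f$. The letter $s$ denotes a standard Gaussian vector, and $\varphi$ is the standard normal density on $\R$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

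With a hidden constraint, one feasible point may be of no help in finding a second one. We therefore start from a small feasible ball.

\begin{assumption}\label{as:start}
The function $f$ is Borel measurable, $f^*$ is finite, and we are given $\xin\in\R^d$ and $r_0,\Delta>0$ such that $f\le f^*+\Delta$ on $B(\xin,r_0)$.
\end{assumption}

A point will be called stationary if the nearby sublevel sets cannot be pushed downhill along cones of a given aperture.

\begin{definition}\label{def}
Let $\delta,\eps>0$ and $\theta\in(0,1]$. A \emph{$(\delta,\eps,\theta)$-descent field} on $U\subseteq\R^d$ at level $c_0\in\R$ is a $(1/\delta)$-Lipschitz map $v:\R^d\to B(0,1)$ such that
\begin{equation}\label{eq:field}
f(y)\le c\quad\Longrightarrow\quad f(y+tw)\le c-\eps t
\end{equation}
for all $y\in U$, $c\in[c_0-\eps\delta,c_0]$, $w\in B(v(y),\theta)$ and $t\in(0,\delta]$. A point $x$ is \emph{$(\delta,\eps,\theta)$-stationary} if $f(x)<\infty$ and there is no such field on $B(x,\delta)$ at level $f(x)$.
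\end{definition}

Only levels close to $f(x)$ enter the definition, so the values of $f$ on the upper side of a nearby jump play no role. Non-constant fields are allowed in order to cover curved boundaries and the convex case. Constant fields already give the classical conditions.

To state them, let $\partial_rh(x)$ be the Goldstein subdifferential of a Lipschitz function $h$, that is, the convex hull of its Clarke subgradients on $B(x,r)$. Following \citet{rock}, let
\[
f^\circ(\bar x;v)=\limsup_{\substack{(y,c)\to(\bar x,f(\bar x)),\ f(y)\le c\\ w\to v,\ t\downarrow0}}\frac{f(y+tw)-c}{t}.
\]

\begin{proposition}\label{prop}
(i) Let $f_0,f_1$ be $G$-Lipschitz, and let $f=f_0$ on $\{f_1\le0\}$ and $f=+\infty$ elsewhere. If $x$ is $(\delta,\eps,\theta)$-stationary, then the convex hull of $\partial_{3\delta}f_0(x)\cup\partial_{3\delta}f_1(x)$ contains a vector of norm at most $\eps+\theta G$. If $B(x,3\delta)$ is feasible, then $\partial_{3\delta}f_0(x)$ itself contains such a vector.

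(ii) Let $f$ be arbitrary and let $x_j$ be $(\delta_j,\eps_j,\theta_j)$-stationary, where $\delta_j,\eps_j,\theta_j\to0$. If $x_j\to\bar x$ and $f(x_j)\to f(\bar x)<\infty$, then $f^\circ(\bar x;v)\ge0$ for every $v$.
\end{proposition}

\section{Stochastic Momentum Level Search ({\tt SMLS})}

The method keeps three points. The \emph{incumbent} $x^k$ sets the level that trial points have to reach. The \emph{center} $z^k$ is where they are sampled. The \emph{anchor} $a^k$ is the center at which the incumbent was accepted. The quantity we control is the success probability
\[
P_\sigma(x,z)=\PP\big(f(z+\sigma s)\le f(x)\big).
\]
One comparison gives an unbiased estimate of its gradient in $z$, because $\chi_ks^k$ has conditional mean $2\sigma\nabla_zP_\sigma(x^k,z^k)$.

The momentum steps work to raise this probability. Each acceptance spends about $1/n$ of it on lowering the level. If the probability becomes small, the center retreats to the anchor but keeps its momentum, which now carries information about the obstacle. By construction,
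\begin{equation}\label{eq:mono}
f(x^{k+1})\le f(x^k)\qquad\text{for all }k.
\end{equation}

Given $\delta$, $\theta$ and a positive integer $\ell$, we put $Q=\lceil500/\theta\rceil$, $D=d+\ell^4$ and
\begin{equation}\label{eq:par}
n=\ell Q,\qquad T=DQ^2,\qquad \eta=\frac1{DQ},\qquad\gamma=\frac{\delta}{2T},\qquad\sigma=\gamma\ell^2Q.
\end{equation}
These parameters do not involve $\eps$. The analysis also uses
\[
\rho=\frac{\delta}{2Q},\qquad \alpha=2Te^{-\ell/4}.
\]
We have not tried to optimize the constants. A poll takes at most $2n$ comparisons, so an epoch takes at most $3T$ in expectation.

A full run starts from the anchor $\xin$, with the worst of $n$ samples from $N(\xin,\sigma^2I)$ as incumbent. Each epoch then starts from the output of the previous one. We call a pair $(x,a)$ \emph{admissible} if $f(x)<\infty$ and $P_\sigma(x,a)\ge5/8$. All our upper bounds follow from the next lemma.

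\begin{lemma}\label{lem:key}
Let $\alpha\le1/4$, let $(x,a)$ be admissible, and let $(x^+,a^+)$ be the output of one epoch.
\begin{enumerate}
\item With probability at least $1-\alpha$, the pair $(x^+,a^+)$ is admissible, and it either equals $(x,a)$ or satisfies $\|x^+-a^+\|\le\rho$.
\item If there is a $(\delta,\eps,\theta)$-descent field on $B(a,3\delta/4)$ at level $f(x)$, then
\[
\PP\big(f(x^+)\le f(x)-10^{-4}\eps\delta\big)\ge\tfrac12 .
\]
\end{enumerate}
\end{lemma}

The proof rests on one quantity, the derivative of the success probability along the unknown descent field. The momentum does nearly as well as any slowly varying direction, and a probability cannot exceed one. So this derivative must be small most of the time, which has two consequences. By isoperimetry, the success probability is close to one, so polls accept. Also, little Gaussian mass lies just below the current level, so even the worst successful point gives a substantial decrease. All proofs are in the appendix.

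\subsection{Non-Convex Case}

Here nothing is assumed beyond Assumption~\ref{as:start}.

\begin{theorem}\label{thm:noncvx}
Let Assumption~\ref{as:start} hold, and let $\theta\delta\le r_0$ and $\eps\delta\le\Delta$. Run {\tt SMLS} for $N=\lceil16\cdot10^4\Delta/(\eps\delta)\rceil$ epochs, with the smallest $\ell$ for which $\alpha\le1/(8N+8)$. Let $\bar x$ be the incumbent at the start of a uniformly random epoch. Then $\bar x$ is $(\delta,\eps,\theta)$-stationary with probability at least $3/4$, and the expected number of comparisons is
\begin{equation}\label{eq:main}
O\left(\Big(d+\ln^4\frac{2d\Delta}{\delta\eps\theta}\Big)\frac{\Delta}{\delta\eps\theta^2}\right).
\end{equation}
\end{theorem}

For a $G$-Lipschitz function, take $\theta=\eps/G$, $r_0=\theta\delta$ and $\Delta=f(\xin)-f^*+\eps\delta$. By Proposition~\ref{prop}, we get a $(3\delta,2\eps)$-Goldstein stationary point with $O(DG^2\Delta/(\delta\eps^3))$ comparisons. This is the bound of \citet{ks} with $D$ in place of $d$. Theorem~\ref{thm:noncvx} thus shows that what matters for this rate is the aperture $\theta$, and that neither a Lipschitz constant nor function values are needed.

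\subsection{Convex Case}

For convex functions, a contraction towards a nearly optimal ball is a descent field.

\begin{assumption}\label{as:cvx}
The function $f$ is convex and has a minimizer $x^*$. The set $\{f\le f^*+\Delta\}$ has diameter at most $R_0$.
\end{assumption}

Let $G_0=\Delta/r_0$ and $0<\eps<\Delta$. We run $J=\lceil\log_2(\Delta/\eps)\rceil$ stages. Stage $j=0,\dots,J-1$ consists of $N_j$ epochs with parameters $(\delta_j,\theta_j)$, where
\begin{equation}\label{eq:stages}
E_j=2^{-j}\Delta,\qquad\theta_j=\frac{E_j}{4G_0\delta_j},\qquad N_j=2\cdot10^5(J-j).
\end{equation}
All stages use the same $\ell$, the smallest for which $\alpha\le1/(8+8\sum_jN_j)$ in every stage.

\begin{theorem}\label{thm:cvx}
Let Assumptions~\ref{as:start} and~\ref{as:cvx} hold, and use \eqref{eq:stages} with $\delta_j=R_0$. With probability at least $3/4$, the last incumbent satisfies $f(x)-f^*\le\eps$. The expected number of comparisons is $O(DG_0^2R_0^2/\eps^2)$.
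\end{theorem}

Bounds of this type, with further logarithmic factors, can also be obtained by simulating a separation oracle with membership queries \citep{lsv,mhammedi}. Here they come from the same method and the same lemma as in the non-convex case.

\subsection{Strongly Convex Case}

Strong convexity lets us shrink the radius from stage to stage.

\begin{theorem}\label{thm:scvx}
Let Assumption~\ref{as:start} hold, and let $f$ be $\mu$-strongly convex with a minimizer $x^*$. Use \eqref{eq:stages} with $\delta_j=\sqrt{8E_j/\mu}$. With probability at least $3/4$, the last incumbent satisfies $f(x)-f^*\le\eps$. The expected number of comparisons is $O(DG_0^2/(\mu\eps))$.
\end{theorem}

\section{Lower Bound}

In this section a method may be any randomized procedure that queries exact values of $f$ at arbitrary points.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\theta\le c$, $\Delta\ge C\eps\delta$ and $d\ge C\theta^{-2}\ln(d\Delta/(\eps\delta))$. Suppose that a method makes at most
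\[
\frac{c\,d\Delta}{\delta\eps\theta^2\ln(1/\theta)}
\]
queries. Then there is a function $f$ satisfying Assumption~\ref{as:start} with $r_0=\theta\delta$ on which its output is $(\delta,\eps,\theta)$-stationary with probability at most $1/4$. The function is linear on a closed set and equals $+\infty$ outside it.
\end{theorem}

So \eqref{eq:main} is optimal jointly in all parameters, up to $\ln(1/\theta)$, once $d$ is large enough. The feasible set in the proof is a corridor with about $\Delta/(\eps\delta)$ gates, each made of about $\theta^{-2}$ random half-spaces. We bound the cost of one gate by a simple version of the posterior-mean argument that \citet{zzql} developed for convex functions. We force the gates to be passed in order, in the spirit of the chain constructions of \citet{carmon}.

\section{Conclusion}

We have shown that a momentum of signed random directions solves discontinuous problems with hidden constraints at the rate previously known for Lipschitz problems, and that this rate is nearly optimal. The results have some limits. The lower bound is for Definition~\ref{def} and does not extend automatically to the weaker notion with constant fields. It does not cover $\theta\ll d^{-1/2}$, where faster methods may exist. Finally, our constants are large, and we have not tested the method numerically.

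\newpage
\appendix
\part*{\Large Supplementary Material}

\section{Preliminaries}

Throughout this section the parameters are those in \eqref{eq:par}, and $\alpha\le1/4$. Then
\[
Q\le n\le T\le e^{\ell/4},\qquad\ell\ge50,\qquad\rho\le\theta\delta/4 .
\]
Moreover $\rho/\sigma=d/\ell^2+\ell^2\ge\sqrt d+3\ell^2/4$. Since $\PP(\|s\|\ge\sqrt d+r)\le e^{-r^2/2}$, we get
\begin{equation}\label{eq:tail}
\PP(\sigma\|s\|>\rho-\sigma)\le e^{-2\ell}.
\end{equation}

For a Borel set $A$, let $P(z)=\PP(z+\sigma s\in A)$. Differentiating the Gaussian density gives
\[
\sigma\nabla P(z)=\EE[\one_A(z+\sigma s)s],\qquad \sigma^2\nabla^2P(z)=\EE[\one_A(z+\sigma s)(ss^\top-I)].
\]
Testing these against unit vectors, we obtain
\begin{equation}\label{eq:smooth}
\sigma\|\nabla P\|\le(2\pi)^{-1/2}<0.4,\qquad\sigma^2\|\nabla^2P\|_{\rm op}\le1 .
\end{equation}

The next lemma is the only place where \eqref{eq:field} is used in the proof of Lemma~\ref{lem:key}.

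\begin{lemma}\label{lem:local}
Let $v$ be a $(\delta,\eps,\theta)$-descent field on $B(z,\rho)$ at level $c_0$, and let $c\in[c_0-\eps\delta,c_0]$. Put
\[
A=\{f\le c\},\qquad u=v(z),\qquad p=\PP(z+\sigma s\in A),\qquad b=\EE[\one_A(z+\sigma s)\ip su].
\]
Then
\begin{equation}\label{eq:iso}
b+1/Q\ge\theta p(1-p),
\end{equation}
and for $0<t\le\sigma/\ell$,
\begin{equation}\label{eq:slab}
\PP\big(c-\eps t<f(z+\sigma s)\le c\big)\le\frac{3t}{\sigma}\Big(b+\frac1Q\Big)+e^{-2\ell}.
\end{equation}
\end{lemma}

\begin{proof}
We first replace $A$ by a set that is invariant under a cone. Let $B=B(z,\rho)$ and
\[
\mathcal C=\{\tau w:\tau>0,\ \|w-u\|<3\theta/4\},\qquad A'=(A\cap B)+(\mathcal C\cup\{0\}).
\]
The cone $\mathcal C$ is open and convex, so $A'$ is Borel and $A'+\mathcal C\subseteq A'$. For $y\in B$ we have $\|v(y)-u\|\le\rho/\delta\le\theta/4$. Hence \eqref{eq:field} applies at $y$ to every $w$ with $\|w-u\|<3\theta/4$. Applying it in short steps along a segment inside $B$ shows that $A'\cap B=A\cap B$. Define $p'$ and $b'$ as $p$ and $b$, with $A'$ in place of $A$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality,
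\begin{equation}\label{eq:close}
|p-p'|\le e^{-2\ell},\qquad|b-b'|\le e^{-\ell}.
\end{equation}

To prove \eqref{eq:iso}, let $H$ be the convolution of $s\mapsto\one_{A'}(z+\sigma s)$ with a narrow Gaussian kernel. It is non-decreasing along every direction in $\mathcal C$, so $\ip{\nabla H}u\ge\frac{3\theta}4\|\nabla H\|$ everywhere. Gaussian integration by parts and Lemma~\ref{lem:mp} give
\[
\EE[H(s)\ip su]=\EE\ip{\nabla H(s)}u\ge\frac{3\theta}4\sqrt{\frac2\pi}\;\EE|H(s)-H(s')|,
\]
where $s'$ is an independent copy of $s$. Letting the kernel shrink, we get
\[
b'\ge\tfrac34\sqrt{2/\pi}\cdot2\theta p'(1-p')\ge\theta p'(1-p').
\]
Now \eqref{eq:iso} follows from \eqref{eq:close} and $2e^{-\ell}\le1/Q$.

To prove \eqref{eq:slab}, let $y\in A$ with $\|y-z\|\le\rho-\sigma$. If $y-tu\in A'$, then $y-tu\in A\cap B$, and \eqref{eq:field} gives $f(y)\le c-\eps t$. So the probability in \eqref{eq:slab} is at most $e^{-2\ell}$ plus
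\[
\pi_t=\PP\big(z+\sigma s\in A'\setminus(A'+tu)\big).
\]
If $u=0$, then $\pi_t=0$. Otherwise, condition on the component of $s$ orthogonal to $u$. Up to a null set, the event $z+\sigma s\in A'$ becomes $\ip su/\|u\|>V$, where $V\in[-\infty,\infty]$ depends on that component. Therefore
\[
b'=\|u\|\,\EE\varphi(V),\qquad\pi_t=\EE\int_0^{t\|u\|/\sigma}\varphi(V+r)\,dr .
\]
Let $0\le r\le1/\ell$. If $V\ge-\ell$, then $\varphi(V+r)\le e\varphi(V)$. If $V<-\ell$, then $\varphi(V+r)\le\varphi(r-\ell)\le e\varphi(\ell)$. Hence $\pi_t\le(et/\sigma)(b'+\varphi(\ell))$. Finally, $b'+\varphi(\ell)\le b+2e^{-\ell}\le b+1/Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $p_k=P_\sigma(x^k,z^k)$ and $h=\gamma/\sigma=1/(\ell^2Q)$.

\emph{Step 1: the success probability stays large.} At a poll, let $c'$ be the largest value among the successful points, with $c'=-\infty$ if there are none. Let $L_k$ be the $N(z^k,\sigma^2I)$-measure of $\{c'<f\le f(x^k)\}$. At a momentum step put $L_k=0$. By Lemma~\ref{lem:rank}, given the past and $\omega_k=1$,
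\begin{equation}\label{eq:loss}
\PP(L_k>r)\le(1-r)^n,\qquad\EE L_k\le1/n .
\end{equation}
Let $\mathcal R$ be the event that both of the following hold:
\begin{itemize}
\item at every poll, $|S_k/n-p_k|\le1/16$, $L_k\le1/16$, and all $n$ points lie in $B(z^k,\rho)$;
\item every run of consecutive momentum steps has length less than $n\ell/4$.
\end{itemize}
By Hoeffding's inequality, \eqref{eq:loss}, \eqref{eq:tail} and $n\ge500\ell$,
\[
1-\PP(\mathcal R)\le T\big(2e^{-n/128}+e^{-n/16}+ne^{-2\ell}+e^{-\ell/4}\big)\le\alpha .
\]
Suppose that $\mathcal R$ holds. After an acceptance,
\[
P_\sigma(x^{k+1},a^{k+1})=p_{k+1}=p_k-L_k\ge\tfrac34-\tfrac1{16}-\tfrac1{16}=\tfrac58,
\]
and $\|x^{k+1}-a^{k+1}\|\le\rho$. The pair $(x^k,a^k)$ changes only at acceptances. So it is always admissible, and part 1 follows.

At a retreat, $p_k<9/16<5/8\le p_{k+1}$. After any other poll, $p_{k+1}\ge7/16$. By \eqref{eq:smooth}, a run of momentum steps changes $p_k$ by at most $0.4h\cdot n\ell/4=0.1$. Thus, on $\mathcal R$,
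\begin{equation}\label{eq:inv}
p_k\ge1/4\quad\text{for all }k,\qquad p_{k+1}\ge p_k-L_k\quad\text{at every poll}.
\end{equation}

\emph{Step 2: the derivative along the field is small on average.} Let $v$ be the field in part 2, and put
\[
u_k=v(z^k),\qquad\bar g^k=\sigma\nabla_zP_\sigma(x^k,z^k),\qquad b_k=\ip{\bar g^k}{u_k}.
\]
Let $g^k=\chi_ks^k/2$ at momentum steps and $g^k=0$ at polls. Given the past and $\omega_k$, the mean of $g^k$ is $(1-\omega_k)\bar g^k$. All sums below run over $0\le k<T$.

At a momentum step, \eqref{eq:smooth} gives $p_{k+1}-p_k\ge h\ip{\bar g^k}{m^k}-h^2/2$. Summing, and using \eqref{eq:inv} and $p_T-p_0\le1$, we find that on $\mathcal R$
\begin{equation}\label{eq:balance}
\sum_k(1-\omega_k)\ip{\bar g^k}{m^k}\le\frac{1+\sum_kL_k}{h}+\frac{Th}2 .
\end{equation}

A retreat only undoes the steps made since the center was last at the anchor. Hence the path of the centers has length at most $2\gamma T=\delta$, and $\sum_k\|u_{k+1}-u_k\|\le1$. At every iteration $m^{k+1}=\Pi(m^k+2\eta g^k)$, and $m^k,u_k\in B(0,1)$. Therefore
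\[
\|m^{k+1}-u_{k+1}\|^2\le\|m^k-u_k\|^2-4\eta\ip{g^k}{u_k-m^k}+4\eta^2\|g^k\|^2+4\|u_{k+1}-u_k\|.
\]
Summing this inequality gives
\begin{equation}\label{eq:regret}
\sum_k\ip{g^k}{u_k-m^k}\le\frac5{4\eta}+\eta\sum_k\|g^k\|^2 .
\end{equation}

The two sums
\[
M_1=\sum_k\Big[\big(1-\tfrac1n\big)b_k-\ip{g^k}{u_k}\Big],\qquad M_2=\sum_k\ip{g^k-(1-\omega_k)\bar g^k}{m^k}
\]
consist of martingale differences with variance at most $1/4$. So $\EE|M_1|+\EE|M_2|\le\sqrt T$. By \eqref{eq:balance} and \eqref{eq:regret}, on $\mathcal R$ we have $\sum_kb_k\le Z$, where
\[
Z=\frac{n}{n-1}\left(|M_1|+|M_2|+\frac5{4\eta}+\eta\sum_k\|g^k\|^2+\frac{1+\sum_kL_k}{h}+\frac{Th}2\right)\ge0 .
\]
We have $\EE\|g^k\|^2\le d/4$, and $\EE L_k\le1/n^2$ since polls have probability $1/n$. Substituting \eqref{eq:par},
\[
\EE Z\le\frac n{n-1}\cdot\frac TQ\left(\frac1{\sqrt D}+\frac54+\frac14+\frac{\ell^2}D+1+\frac1{2\ell^2}\right)\le\frac{3T}Q .
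\]
By Markov's inequality, $Z\le24T/Q$ with probability at least $7/8$.

\emph{Step 3: a small derivative gives a decrease.} All centers lie in $B(a,\delta/2)$, so $B(z^k,\rho)\subseteq B(a,3\delta/4)$. Hence Lemma~\ref{lem:local} applies with $z=z^k$ and $c=f(x^k)$ whenever $f(x^k)\ge f(x)-\eps\delta$. Call $k$ \emph{ready} if this inequality holds and $b_k+1/Q\le50/Q$. Whether $k$ is ready is determined before iteration $k$.

Let $t=\sigma/(600\ell)$. Call a ready index a \emph{hit} if it is a poll and none of its $n$ points has a value in $(f(x^k)-\eps t,f(x^k)]$. By \eqref{eq:slab} and a union bound, a ready index is a hit with conditional probability at least
\[
\frac1n\left(1-n\cdot\frac{3}{600\ell}\cdot\frac{50}Q-ne^{-2\ell}\right)\ge\frac1{2n}.
\]
Compare the hits among the first $\lceil T/2\rceil$ ready indices with a binomial variable. By the Chernoff bound, the event that there are at least $T/2$ ready indices but fewer than $T/(8n)$ hits has probability at most $e^{-T/(32n)}\le1/8$.

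With probability at least $1/2$, this event does not occur, $\mathcal R$ holds, and $Z\le24T/Q$. We show that the claimed decrease then takes place. If $f(x^T)<f(x)-\eps\delta$, there is nothing to prove. Otherwise \eqref{eq:iso} holds for every $k$. So the numbers $b_k+1/Q$ are nonnegative and sum to at most $25T/Q$. Hence at least $T/2$ indices are ready, and at least $T/(8n)$ are hits.

At a ready index, \eqref{eq:iso} gives $p_k(1-p_k)\le50/(Q\theta)\le1/10$. Since $p_k\ge1/4$, this forces $p_k>7/8$. At a hit we therefore have $S_k\ge13n/16$, the poll accepts, and $f(x^{k+1})\le f(x^k)-\eps t$. Using \eqref{eq:mono} and $\sigma T=\delta\ell n/2$, we conclude that
\[
f(x)-f(x^T)\ge\frac{\eps tT}{8n}=\frac{\eps\delta}{9600}.\qedhere
\]
\end{proof}

\begin{lemma}[Initialization]\label{lem:init}
Let Assumption~\ref{as:start} hold and let $\rho\le r_0$. With probability at least $1-\alpha$, the initial pair $(x,\xin)$ is admissible, $\|x-\xin\|\le\rho$, and $f(x)\le f^*+\Delta$.
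\end{lemma}

\begin{proof}
By \eqref{eq:tail}, all $n$ samples lie in $B(\xin,\rho)$ except with probability $ne^{-2\ell}$. By Lemma~\ref{lem:rank} with $c=+\infty$, we have $P_\sigma(x,\xin)<5/8$ with probability at most $(5/8)^n$. The sum of these two probabilities is at most $\alpha$.
\end{proof}

\section{Non-Convex Case}

\begin{proof}[Proof of Theorem~\ref{thm:noncvx}]
Let $(x_j,a_j)$ be the pair at the start of epoch $j=0,\dots,N-1$. Let $\mathcal A_j$ be the event that $f(x_0)\le f^*+\Delta$ and that, for all $i\le j$, the pair $(x_i,a_i)$ is admissible with $\|x_i-a_i\|\le\rho$. By Lemmas~\ref{lem:init} and~\ref{lem:key}, $\PP(\mathcal A_j)\ge7/8$.

On $\mathcal A_j$ we have $B(a_j,3\delta/4)\subseteq B(x_j,\delta)$. If $x_j$ is not stationary, part 2 of Lemma~\ref{lem:key} applies, and the conditional expected decrease in epoch $j$ is at least $\eps\delta/(2\cdot10^4)$. On $\mathcal A_0$ the total decrease is at most $\Delta$. Therefore
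\[
\sum_{j<N}\PP(\mathcal A_j\text{ holds and }x_j\text{ is not stationary})\le\frac{2\cdot10^4\Delta}{\eps\delta}\le\frac N8 .
\]
So $\bar x$ fails to be stationary with probability at most $1/8+1/8$.

The expected number of comparisons is at most $n+3NT$. The condition on $\ell$ reads $2(d+\ell^4)Q^2e^{-\ell/4}\le1/(8N+8)$, and it holds for some $\ell=O(\ln(dQN))$. This gives \eqref{eq:main}.
\end{proof}

\section{Convex Case}\label{app:cvx}

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
To prove the accuracy guarantee we use only two properties of the schedule:
\begin{enumerate}
\item[(a)] the set $\{f\le f^*+E_j\}$ has diameter at most $\delta_j$;
\item[(b)] $\delta_j$ and $\theta_j$ are non-increasing in $j$.
\end{enumerate}

We first construct a descent field. Let
\[
u=x^*+\frac{E_j}{4\Delta}(\xin-x^*),\qquad r=\frac{E_jr_0}{4\Delta}=\theta_j\delta_j .
\]
By convexity, $f\le f^*+E_j/4$ on $B(u,r)$. In particular $\theta_j\le1$ by (a). Put $v(y)=\Pi((u-y)/\delta_j)$ and $\eps_j=E_j/(8\delta_j)$.

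Suppose that $E_j/2<f(x)-f^*\le E_j$. Take $c\in[f(x)-E_j/8,f(x)]$ and $y$ with $f(y)\le c$. By (a), $v(y)=(u-y)/\delta_j$. So every $w\in B(v(y),\theta_j)$ equals $(u'-y)/\delta_j$ for some $u'\in B(u,r)$. Since $c-f(u')\ge E_j/8$, convexity gives, for $0<t\le\delta_j$,
\[
f(y+tw)\le c-\frac t{\delta_j}\big(c-f(u')\big)\le c-\eps_jt .
\]
Thus $v$ is a $(\delta_j,\eps_j,\theta_j)$-descent field on $\R^d$ at level $f(x)$.

Next we check that admissibility survives a change of stage. If $P_\sigma(x,a)>1/2$, then $a$ lies in the convex set $\{f\le f(x)\}$, since otherwise a hyperplane would separate them. Hence $P_\sigma(x,a)$ cannot fall when $\sigma$ is reduced. By (b), $\sigma=\delta_j\ell^2/(2DQ)$ does not increase from stage to stage. In stage $0$ we have $\rho\le r_0$. By Lemmas~\ref{lem:init} and~\ref{lem:key}, with probability at least $7/8$ the initial gap is at most $E_0$ and every epoch starts from an admissible pair.

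Call an epoch of stage $j$ \emph{wasted} if it starts from an admissible pair with gap in $(E_j/2,E_j]$ and decreases $f$ by less than $10^{-4}E_j/8$. By Lemma~\ref{lem:key}, each epoch is wasted with conditional probability at most $1/2$. So, except with probability $e^{-N_j/8}$, at least $N_j/4\ge5\cdot10^4$ epochs of stage $j$ are not wasted. These exceptional probabilities sum to less than $1/8$.

Assume that none of the exceptional events occurs. A stage that started with gap at most $E_j$ and ended with gap above $E_j/2$ would decrease $f$ by at least $5E_j/8$, which is impossible. By induction, the final gap is at most $2^{-J}\Delta\le\eps$.

The expected number of comparisons is
\begin{equation}\label{eq:cost}
O\Big(DG_0^2\sum_{j<J}(J-j)\frac{\delta_j^2}{E_j^2}\Big).
\end{equation}
Since $E_j>2^{J-1-j}\eps$ and $\delta_j=R_0$, this is $O(DG_0^2R_0^2/\eps^2)$.
\end{proof}

\section{Strongly Convex Case}

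\begin{proof}[Proof of Theorem~\ref{thm:scvx}]
Strong convexity gives $f(y)-f^*\ge\frac\mu2\|y-x^*\|^2$, so property (a) of Appendix~\ref{app:cvx} holds. Both $\delta_j$ and $\theta_j$ are proportional to $\sqrt{E_j}$, so (b) holds as well. The previous proof therefore applies. Since $\delta_j^2/E_j^2=8/(\mu E_j)$, the bound \eqref{eq:cost} becomes $O(DG_0^2/(\mu\eps))$.
\end{proof}

\section{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the corridor.} Let
\[
d'=d-1,\qquad K=\lfloor(220\theta)^{-2}\rfloor,\qquad\lambda=K^{-1/2},\qquad N=\Big\lfloor\frac{\Delta}{110\eps\delta}\Big\rfloor-2 .
\]
For small $c$ and large $C$ we have $K,N\ge2$. Note that $\theta\le\lambda/220$. Draw independent vectors $\xi_{ji}\sim N(0,I/d')$ in $\R^{d'}$ for $1\le j\le N$ and $1\le i\le K$. The vectors with first index $j$ form \emph{gate} $j$. Define
\[
X=\Big\{(t,u)\in\R\times\R^{d'}:\ t\le N,\ \|u\|\le11,\ \ip{\xi_{ji}}u\ge\lambda(1-|t-j|)\text{ for all }j,i\Big\}.
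\]
Let $F(t,u)=-t$ on $X$ and $F=+\infty$ elsewhere. The hard function is $f(x)=110\eps\delta\,F(x/(2\delta))$, with $\xin=(-2\delta,0)$. By scaling, $x$ is $(\delta,\eps,\theta)$-stationary for $f$ exactly when $x/(2\delta)$ is $(\frac12,\frac1{55},\theta)$-stationary for $F$.

For an integer $j_0$, let $Y_{j_0}$ be the sum of all $\xi_{ji}$ with $|j-j_0|\le3$. Let $\mathcal E$ be the event that, for all $j_0,j,i$,
\[
\|\xi_{ji}\|\le2,\qquad\|Y_{j_0}\|^2\le11K,\qquad
\ip{\xi_{ji}}{Y_{j_0}}\ge\begin{cases}2/3,&|j-j_0|\le3,\\-1/3,&|j-j_0|>3.\end{cases}
\]
Each $Y_{j_0}$ has at most $7K$ terms, and only $N+6$ of these sums are nonempty. By chi-square tail bounds, each of the conditions $\|\xi_{ji}\|^2\in[0.9,1.1]$ and $\|Y_{j_0}\|^2\le11K$ fails with probability $e^{-\Omega(d)}$. Given such a $\xi_{ji}$, its inner product with the sum of the other terms of $Y_{j_0}$ is a centered Gaussian of variance at most $8K/d'$. It is below $-0.2$ with probability $e^{-\Omega(d/K)}$. The assumption on $d$ and a union bound give $\PP(\mathcal E)\ge0.99$.

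On $\mathcal E$, the ball of radius $\lambda/4$ around $(-1,0)$ lies in $X$, and $F\le\inf F+N+2$ on it. So $f$ satisfies Assumption~\ref{as:start} with $r_0=\theta\delta$.

\emph{Step 2: on $\mathcal E$, no point $(t_0,u_0)\in X$ with $t_0\le N-1$ is stationary.} Let $j_0$ be an integer nearest to $t_0$, and let $u^*=3\lambda Y_{j_0}$. Then $\|u^*\|\le10$, and
\begin{equation}\label{eq:slack}
\ip{\xi_{ji}}{u^*}\ge\lambda(1-|t-j|)+\lambda\qquad\text{for all }j,i\text{ and }|t-t_0|\le\tfrac12 .
\end{equation}
Indeed, if $|j-j_0|\le3$, the left side is at least $2\lambda$. Otherwise it is at least $-\lambda$, and $|t-j|\ge3$.

Consider the field $v(t,u)=\Pi\big(\tfrac1{22}(\tfrac12,u^*-u)\big)$. It is $\frac1{22}$-Lipschitz, and the projection has no effect on $X$. Take $y=(t,u)\in X$ with $|t-t_0|\le\frac12$, a direction $w\in B(v(y),\theta)$, and $0<\tau\le\frac12$. With $\kappa=\tau/22$,
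\[
y+\tau w=\big(t+\kappa(\tfrac12+e_0),\ (1-\kappa)u+\kappa(u^*+e)\big),\qquad|e_0|,\|e\|\le\lambda/10 .
\]
The first coordinate grows by an amount between $0.4\kappa$ and $0.6\kappa$, and it stays below $N$. The second has norm at most $11$. By \eqref{eq:slack}, its inner product with $\xi_{ji}$ is at least $\lambda(1-|t-j|)+0.8\kappa\lambda$, while the right side of that constraint grows by at most $0.6\kappa\lambda$. Hence $y+\tau w\in X$ and $F(y+\tau w)\le F(y)-\tau/55$. So $v$ is a descent field.

\emph{Step 3: the gates must be passed in order.} Fix the random seed of the method, and count its output as one more query. Put
\[
q=\Big\lfloor\frac{d'K}{440^2\ln(K+1)}\Big\rfloor .
\]
For small $c$ and large $C$, the number of queries is at most $M=(N-1)q/2$. A value of $F$ reveals only whether the point is in $X$. We may assume that all queries have $t\le N$ and $\|u\|\le11$, since other points are known to be infeasible.

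Say that a query $(t,u)$ \emph{passes} gate $j$ if $\ip{\xi_{ji}}u\ge\lambda/2$ for all $i$. We run the method against a simulated oracle with a counter $j$, initially $1$. If a query passes gate $j$, the oracle increases $j$ by one, and it halts if $j=N$. It then answers ``feasible'' exactly when $t<j-\frac12$ and the constraints of gates $1,\dots,j$ hold.

A query made when the counter equals $j$ is determined by gates $1,\dots,j$. So, except with probability
\[
2MNKe^{-d'/(968K)}\le0.01,
\]
every query satisfies $|\ip{\xi_{j'i}}u|<\lambda/2$ for all $i$ and all $j'$ larger than the counter at the time it is made. In that case all simulated answers are correct. To see this, let $j$ be the updated counter.
\begin{itemize}
\item If $t<j-\frac12$, the constraints of later gates have right side below $-\lambda/2$, so they hold.
\item If $t\ge j-\frac12$, some gate $j'\ge j$ has $|t-j'|\le\frac12$. The query does not pass this gate, so it is infeasible.
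\end{itemize}
By Step 2, if $\mathcal E$ holds and the answers are correct, the output can be stationary only if the counter reaches $N$.

\emph{Step 4: one gate is expensive.} Call gate $j<N$ \emph{fast} if the counter reaches $j$ and one of the next $q$ queries increases it. Condition on gates $1,\dots,j-1$ and on the counter reaching $j$. The vectors of gate $j$ still have their original law.

Until this gate is passed or $q$ further queries are made, the oracle asks at most $2q$ questions about it. Each has the form ``is $\ip{\xi_{ji}}u\ge\beta$ for all $i$?'' Answer each question by testing $i=1,2,\dots$ in turn, up to the first failure. A question has at most $K+1$ outcomes. So the record $\mathcal T$ of all these tests has Shannon entropy at most $2q\ln(K+1)$.

Each test restricts one vector to a half-space. Hence, at every moment, the vectors are conditionally independent, and each is a Gaussian conditioned on a convex set. Let $W=\sum_i\xi_{ji}$. Its conditional mean is a martingale that starts at zero, and a test changes only one of its $K$ terms. By Lemma~\ref{lem:mean}, the expected squared increment at a test is at most $2/d'$ times the conditional entropy of the test. Orthogonality of the increments and the chain rule for entropy give
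\[
\EE\big\|\EE[W\mid\mathcal T]\big\|^2\le\frac{4q\ln(K+1)}{d'} .
\]
Let $U$ be the $u$-part of the passing query if the gate is fast, and let $U=0$ otherwise. Then $U$ is a function of $\mathcal T$, and $\ip WU\ge K\lambda/2=\sqrt K/2$ when the gate is fast. Therefore
\[
\frac{\sqrt K}2\,\PP(\text{fast})\le\EE\ip{\EE[W\mid\mathcal T]}U\le22\sqrt{\frac{q\ln(K+1)}{d'}} .
\]
By the choice of $q$, a gate is fast with probability at most $1/10$.

\emph{Step 5: conclusion.} If the counter reaches $N$ within $M$ queries, at least half of the gates $1,\dots,N-1$ are fast. By Markov's inequality, this has probability at most $1/5$. Thus, conditionally on $\mathcal E$, the output is stationary with probability at most $0.21/0.99<1/4$. Averaging over the seed, we find one instance in $\mathcal E$ on which the method succeeds with probability at most $1/4$.
\end{proof}

\section{Auxiliary Results}

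\begin{lemma}[Maurey and Pisier; see \citealp{pisier}]\label{lem:mp}
Let $H$ be smooth with bounded gradient, and let $s,s'$ be independent standard Gaussian vectors. Then $\EE|H(s)-H(s')|\le\sqrt{\pi/2}\;\EE\|\nabla H(s)\|$.
\end{lemma}

\begin{proof}
Put $s_\psi=s\sin\psi+s'\cos\psi$. For each $\psi$, the vectors $s_\psi$ and $ds_\psi/d\psi$ are independent standard Gaussians. Hence $\EE|\frac{d}{d\psi}H(s_\psi)|=\sqrt{2/\pi}\,\EE\|\nabla H(s)\|$. Integrate over $\psi\in[0,\pi/2]$.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $Y_1,\dots,Y_n$ be independent with common law $\nu$ on $\R\cup\{+\infty\}$, and fix $c\in\R\cup\{+\infty\}$. Let $c'$ be the largest $Y_i$ that is at most $c$, or $-\infty$ if there is none. Then $\PP(\nu((c',c])>r)\le(1-r)^n$ for $r\in[0,1]$.
\end{lemma}

\begin{proof}
Let $\Psi$ be the distribution function of $\nu$. We may assume $r<\Psi(c)$. Since $\PP(\Psi(Y_i)<y)\le y$ for all $y\ge0$, each $Y_i$ satisfies both $Y_i\le c$ and $\Psi(Y_i)\ge\Psi(c)-r$ with probability at least $r$. If one of them does, then $\nu((c',c])\le r$.
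\end{proof}

\begin{lemma}\label{lem:mean}
Let $\xi$ have the law $N(0,I/d')$ conditioned on a convex set of positive measure. For every event $E$ of positive probability,
\[
\|\EE[\xi\mid E]-\EE\xi\|^2\le\frac2{d'}\ln\frac1{\PP(E)} .
\]
\end{lemma}

\begin{proof}
The inequality of \citet{bl} implies that a Gaussian with covariance $I/d'$, conditioned on a convex set, has covariance at most $I/d'$. This applies to every exponential tilt of the law of $\xi$. Hence $\EE e^{\ip w{\xi-\EE\xi}}\le e^{\|w\|^2/(2d')}$ for all $w$. With $y=\EE[\xi\mid E]-\EE\xi$, Jensen's inequality gives $\PP(E)e^{\ip wy}\le e^{\|w\|^2/(2d')}$. Take $w=d'y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
(i) Let $g$ be the shortest vector in the convex hull. Suppose that $\|g\|>\eps+\theta G$, and put $v=-g/\|g\|$. Every $g'$ in the hull and every $w\in B(v,\theta)$ satisfy $\ip{g'}w\le-\|g\|+\theta G<-\eps$. For $y\in B(x,\delta)$ and $0<t\le\delta$, the segment from $y$ to $y+tw$ lies in $B(x,3\delta)$. The mean value theorem for Clarke subgradients gives $f_i(y+tw)\le f_i(y)-\eps t$ for $i=0,1$. So the constant field $v$ is a descent field, a contradiction. If $B(x,3\delta)$ is feasible, the same argument applies to $f_0$ alone.

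(ii) Suppose that $f^\circ(\bar x;v)<0$. By positive homogeneity we may take $\|v\|\le1$. Then there is $\kappa>0$ such that $f(y)\le c$ implies $f(y+tw)\le c-\kappa t$ whenever $t>0$ and each of $\|y-\bar x\|$, $|c-f(\bar x)|$, $\|w-v\|$ and $t$ is at most $\kappa$. For large $j$, the constant field $v$ is therefore a $(\delta_j,\eps_j,\theta_j)$-descent field on $B(x_j,\delta_j)$ at level $f(x_j)$. This contradicts the stationarity of $x_j$.
\end{proof}

\end{document}
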